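# Sharp Generalization Rates for Neural ODEs and Residual Networks: The Price of Time Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for neural ordinary differential equations suggest that weights should vary slowly in time, but they come without matching lower bounds. We determine the size of this effect for general nonlinear dynamics, under a nondegeneracy condition that holds for almost every output bias. For Lipschitz fields in dimension $d\ge4$, with depth $L\le\infty$ and total variation $K$ in time, the worst-case generalization gap on $n$ samples has exact order
$$\min\Big\{n^{-1/d},\ \Big(\frac{1+K}{n}\Big)^{1/(d-1)}+\Big(\frac{1+K}{nL}\Big)^{1/d}\Big\}.$$
Thus the gap decreases with depth, and a neural ODE of bounded variation generalizes as if the data had one dimension fewer. For fields with $s$ derivatives we also find the metric entropy and the minimax regression rate. When $s$ is large, the flow is learned as if it had $s$, $s+\frac12$ or $s+1$ derivatives, according as its time dependence is arbitrary, of bounded variation, or absent.

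## 1 INTRODUCTION

A neural ODE [9] sends an input $x$ to the value at time one of the solution of
$$\dot z(t)=f(t,z(t)),\qquad z(0)=x.$$
Its Euler scheme $z_{l+1}=z_l+f_l(z_l)/L$ is a residual network of depth $L$. In both models one must decide how freely the field may change with time.

Marion [14] and Verma and Kumar [20] state bounds that grow with the Lipschitz constant of the weights in time, and report experiments with the same trend. Upper bounds cannot show that this dependence is real, and for general dynamics there is reason to doubt it. Near $f=0$, the flow of a time-independent field is approximately $x+f(x)$. So even time-independent flows have the worst-case rates of arbitrary functions of $d$ variables with the same smoothness.

**Contribution.** We show that this worst case is degenerate, and we determine the rates once it is excluded.

- Theorem 5.6 gives matching bounds on the generalization gap, simultaneously in the sample size, the depth and the variation in time.
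- Theorem 5.7 gives the metric entropy and the minimax rate. Time-independent, slowly varying and arbitrary dynamics can have three different exponents.
- Corollary 5.8 shows that one estimator attains the faster rates for every field of bounded variation and almost every output bias.

The reason for the gain is that an input probes the field along a curve. This curve meets about $\min(1/r,L)$ cubes of side $r$, and the output averages the field over them. A field can undo the averaging only by changing in time.

**Organization.** Section 2 reviews earlier work, Section 3 collects standard tools, and Section 4 defines the problem. The results are in Section 5, with examples in Section 6 and open cases in Section 7. The appendix contains the proofs.

## 2 RELATED WORKS

**Generalization of neural ODEs.** Marion [14] treats fields that are linear in finitely many Lipschitz controls, and obtains depth-independent bounds for the corresponding residual networks. Bleistein and Guilloux [6] treat controlled equations. Huang, Sun and Wu [12] give compatible bounds in discrete and continuous time. Verma and Kumar [20] propose to handle general Lipschitz dynamics through the bounded variation of the trajectories. That proposal is our starting point.

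**Nonparametric estimation with flows.** Marzouk et al. [15] study density estimation. Álvarez-López, Liverani and Zuazua [1] show that neural ODEs can reproduce the classical $d$-dimensional rates of histogram and nearest-neighbor estimators. Schötz [17] and Schötz and Siebel [18] find minimax rates for recovering a time-independent field over a full Hölder ball. In [17] the flow increment is estimated as a general Hölder function.

**Averaging along curves.** The half derivative gained here is analogous to that in velocity averaging [11]. Catellier and Gubinelli [8] study the regularization of a field by averaging along a path. Our Fourier estimate is the energy method for measures on curves [16]. We also borrow successive conditional covering from [4], the counting of monotone functions from [10, 20], and a frequency splitting in the spirit of paralinearization [7].

## 3 PRELIMINARIES

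**Definition 3.1.** Let $q_f$ be a quantity in a normed space, indexed by a family of objects $f$. We *resolve $q_f$ to accuracy $\epsilon$ at cost $m$* if we partition the family into at most $e^m$ cells, on each of which $q_f$ has diameter at most $\epsilon$.

Costs add under successive refinement, and each refinement may depend on the cell. Up to a factor of two in $\epsilon$, the least cost is the metric entropy, that is, the logarithm of the covering number.

**Lemma 3.2** ([13, 5, 10, 21]).

1. A bounded subset of $W^{k,\infty}$ on a $q$-dimensional cube costs $O(\epsilon^{-q/k})$ in the uniform norm. The same holds for a bounded subset of $H^k$ in $L^2$.
2. Nondecreasing functions $[0,1]\to[0,\kappa]$ cost $O(\kappa/\epsilon)$ in $L^1$.
3. (Sudakov.) The image of a Hilbert ball of radius $a$ under a Hilbert–Schmidt operator $T$ costs $O(a^2\|T\|_{HS}^2/\epsilon^2)$.
4. (Varshamov–Gilbert.) For $m\ge8$, the cube $\{0,1\}^m$ contains $2^{m/8}$ points at mutual Hamming distances at least $m/8$.

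The *regression model* is $Y_i=h(X_i)+\xi_i$ for $i\le n$, with independent $X_i$ uniform on $\Omega=[0,1]^d$ and independent standard Gaussian noise in $\mathbb R^d$. The risk of an estimator is $\mathbb E\|\hat h-h\|^2_{L^2(\Omega)}$.

**Lemma 3.3** ([21, 3]).

1. (Dudley.) For a class of $[0,1]$-valued functions with entropy $H_n$ in $L^2(P_n)$,
$$\mathbb E\sup_g|Pg-P_ng|\le C\,\mathbb E\inf_{a>0}\Big(a+\int_a^1\sqrt{H_n(\epsilon)/n}\,d\epsilon\Big).$$
2. (Fano.) Suppose $e^m$ regression functions have mutual distances in $[\epsilon,A\epsilon]$, with $m\ge\max(3,nA^2\epsilon^2)$. Then every estimator has risk at least $\epsilon^2/16$ at one of them.
3. Suppose $h,h_1,h_2,\dots$ are uniformly bounded and $\sum_je^{-\Delta_j}\le1$. Then penalized least squares over the $h_j$ has risk at most $C\inf_j\big(\|h_j-h\|_2^2+(1+\Delta_j)/n\big)$.

## 4 THE LEARNING PROBLEM

Fix integers $d\ge3$ and $s\ge1$, and numbers $B\ge2$ and $\rho\ge1$. Let $D$ be the closed $(B+1)$-neighborhood of $\Omega$, and fix $\Gamma\ge20^d|D|$. For functions on $\mathbb R^d$ write $\|g\|_s=\max_{0\le j\le s}\|\nabla^jg\|_\infty$.

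The depth $L$ is either an integer at least $2B$, or $\infty$. For finite $L$, put $\underline t=\lfloor Lt\rfloor/L$, and identify the layers with the field equal to $f_l$ on $[l/L,(l+1)/L)$ and to $f_{L-1}$ at $t=1$. For $L=\infty$, put $\underline t=t$. In both cases the state and the predictor are
$$Z_f(t,x)=x+\int_0^{\underline t}f(\tau,Z_f(\tau,x))\,d\tau,\qquad h_f(x)=Z_f(1,x).$$

**Assumption 1.** The field is measurable and $\|f(t,\cdot)\|_s\le B$ for all $t$.

**Assumption 2.** The path $t\mapsto f(t,\cdot)$ has total variation at most $K\in[0,\infty]$ in $\|\cdot\|_s$.

**Assumption 3.** For all $r>0$, the set $\{(t,z)\in[0,1]\times D:|f(t,z)|\le r\}$ has measure at most $\Gamma r^d$.

**Assumption 4.** The input has a density on $\Omega$ bounded by $\rho$. The loss $\ell(y,\hat y)$ takes values in $[0,1]$ and is 1-Lipschitz in $\hat y$.

Let $\mathcal F_{K,L}$ be the class of fields satisfying Assumptions 1–3, and put $\kappa=1+K$. The case $K=0$ means time independence, or tied weights, while $K=\infty$ imposes no regularity in time. Assumption 3 permits nondegenerate equilibria. For an i.i.d. sample, set
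$$\mathcal R(f)=\mathbb E\,\ell(Y,h_f(X)),\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,h_f(X_i)).$$

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,B,\Gamma,\rho$. In particular they do not depend on $n$, $K$ or $L$.

By the chain rule and Gronwall's inequality, in continuous or discrete form, the maps $Z_f(t,\cdot)$ are uniformly bi-Lipschitz and their derivatives of orders $1,\dots,s$ are bounded. They map $\Omega$ into $D$. Lemma 3.2(1) therefore gives the classical bound:
$$h_f\text{ costs }O(\epsilon^{-d/s})\text{ in the uniform norm on }\Omega.\tag{1}$$

## 5 MAIN RESULTS

We first record that Assumption 3 is generic.

**Lemma 5.1.** For any measurable field $f$, the set of $b\in\mathbb R^d$ for which $f+b$ violates Assumption 3 has measure at most $C_d|D|/\Gamma$.

For $K<\infty$, define the *clock* of $f$ by
$$u_f(t)=\underline t+\operatorname{Var}(f;[0,t])\in[0,\kappa].$$
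It is nondecreasing, and $\|f(t,\cdot)-f(t',\cdot)\|_s\le|u_f(t)-u_f(t')|$. Interpolating linearly across the gaps in its range, and extending by a constant, we can write
$$f(t,\cdot)=G_f(u_f(t)),\tag{2}$$
where $G_f$ is defined on $[0,\kappa]$, bounded by $B$ and 1-Lipschitz in $\|\cdot\|_s$.

Call a probability measure $Q$ on $\Omega$ *$\theta$-regular* if $Q(I)\le2\rho|I|$ for every dyadic cube $I$ of side at least $\theta$. Lebesgue measure is $0$-regular. The next lemma says that a typical trajectory spends little time near any one of its points.

**Lemma 5.2.** Let $f\in\mathcal F_{K,L}$ with $K<\infty$, and put
$$E_f(x,r)=\int_0^1\!\!\int_0^1e^{-|u_f(t)-u_f(t')|}\,\mathbf 1\{|Z_f(t,x)-Z_f(t',x)|\le r\}\,dt\,dt'.$$
If $Q$ is $\theta$-regular and $r\ge\theta^2$, then $\int E_f(x,r)\,dQ(x)\lesssim r+1/L$.

For $R\ge1$ put $\|g\|_{s,R}=\max_{0\le j\le s}R^{-j}\|\nabla^jg\|_\infty$. Let $\mathcal G_R$ be the set of maps $G:[0,\kappa]\to W^{s,\infty}(\mathbb R^d)$ that are bounded by one and 1-Lipschitz in this norm.

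**Lemma 5.3.** Fix $f_0\in\mathcal F_{K,L}$ with $K<\infty$, having state $Z_0$ and clock $u_0$. Let $Q$ be $\theta$-regular, let $\nu$ be a measure on $[0,1]$ of mass at most one, and let $A$ be measurable with $|A|\le1$. For $G\in\mathcal G_R$ put
$$TG(\tau,x)=\int_0^1A(\tau,t,x)\,G(u_0(t))(Z_0(t,x))\,dt.$$
Let $\delta>0$, and let $J\ge0$ be an integer with $2^JR\le\theta^{-2}$. Then $TG$ can be resolved in $L^2(\nu\otimes Q)$ to accuracy $\delta+C2^{-Js}$ at cost
$$\frac{C\kappa}{\delta^2}\sum_{j=0}^J4^{-js}\Big((2^jR)^{d-1}+\frac{(2^jR)^d}{L}\Big).$$

We now distinguish three regimes and define a function $H_*$ in each.

| Regime | Parameters | $H_*(\epsilon)$ |
|---|---|---|
| (a) | $2s\le d-1$, any $K$ and $L$ | $\min\{\epsilon^{-d/s},\ \kappa\epsilon^{-(d-1)/s}+\kappa\epsilon^{-d/s}/L\}$ |
| (b) | $2s\ge d$, $L=\infty$, $K\ge1$ | $\min\{\epsilon^{-d/s},\ (K/\epsilon^2)^{d/(2s+1)}\}$ |
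| (c) | $2s\ge d$, $L=\infty$, $K=0$ | $\epsilon^{-(d-1)/s}+\epsilon^{-d/(s+1)}$ |

The *borderline cases* are $2s=d-1$ in (a) and $s=d-1$ in (c).

**Lemma 5.4.** In each regime and for $\epsilon\le1$, the predictors $h_f$ with $f\in\mathcal F_{K,L}$ cost $O(H_*(\epsilon))$ in $L^2(\Omega)$. In regime (a) this also holds in $L^2(Q)$ for every $\theta$-regular $Q$, provided $\epsilon\ge C\theta^{2s}$. In the borderline cases the bound is multiplied by $\log(e/\epsilon)$ in (a) and by $\log^2(e/\epsilon)$ in (c).

**Lemma 5.5.** In each regime and for $\epsilon\le c$, the class contains $\exp(cH_*(\epsilon))$ predictors whose mutual distances in $L^2(\Omega)$ are all of order $\epsilon$.

**Theorem 5.6 (Generalization gap).** Let $2s<d-1$, let $K$ and $L$ be arbitrary, and put
$$r_n=\min\Big\{n^{-1/d},\ \Big(\frac\kappa n\Big)^{1/(d-1)}+\Big(\frac{\kappa}{nL}\Big)^{1/d}\Big\}.$$

1. Under Assumption 4, with probability at least $1-\delta$,
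$$\sup_{f\in\mathcal F_{K,L}}|\mathcal R(f)-\mathcal R_n(f)|\le Cr_n^s+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
2. Let $X$ be uniform, $Y=X+e_1$ and $\ell(y,\hat y)=\min(1,|y-\hat y|)$. For every sample, some $f\in\mathcal F_{K,L}$ has $\mathcal R_n(f)=0$ and $\mathcal R(f)\ge cr_n^s$.

If $2s=d-1$, both statements hold with $Cr_n^s$ multiplied by $\log^{3/2}(en)$.

For $2s\ge d$, the bound (1) already gives a gap of $O(n^{-1/2})$, up to a logarithm when $2s=d$. Time dependence still affects the estimation rate.

**Theorem 5.7 (Entropy and minimax rate).** In regimes (a), (b) and (c), the entropy of $\{h_f:f\in\mathcal F_{K,L}\}$ in $L^2(\Omega)$ is of order $H_*(\epsilon)$ for $\epsilon\le c$. In the regression model with $n\ge C$,
$$\inf_{\hat h}\sup_{f\in\mathcal F_{K,L}}\mathbb E\|\hat h-h_f\|_2^2\asymp\epsilon_n^2,\qquad\text{where }H_*(\epsilon_n)=n\epsilon_n^2.$$
In the borderline cases the upper bounds lose at most a squared logarithm. In particular, for neural ODEs and fixed $K$, the minimax rate is
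$$n^{-\frac{2(s+\beta)}{2(s+\beta)+d}},\qquad
\beta=\begin{cases}0,&K=\infty,\\ \min\{\frac12,\frac s{d-1}\},&1\le K<\infty,\\ \min\{1,\frac s{d-1}\},&K=0.\end{cases}\tag{3}$$

**Corollary 5.8.** For $L=\infty$ there is one estimator, depending only on $d$ and $B$, with the following property. Take any $s$, and any field $f$ with $\sup_t\|f(t,\cdot)\|_s\le B-1$ and finite variation. For almost every $b$ in the unit ball, the risk at $h_{f+b}$ has the order in the second case of (3), or better. If $f$ is time-independent, the same holds with the third case. The constant depends on $s$, $f$ and $b$, and the borderline cases lose a squared logarithm.

**Outline of the proof.** Along fixed trajectories, the integral of the field is a linear operator, and Lemma 5.2 bounds its Hilbert–Schmidt norm. The difficulty is that the trajectories depend on the unknown field. In regime (a) we cover successive Picard iterates. In regime (b) we split the field at one frequency, and show that the nonlinear ingredients can be fixed cheaply. In regime (c) we straighten the flow away from its equilibria. The lower bounds use fields that travel with the data, fields that repeat at each layer, and fields that carry the data around small circles.

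### 5.1 Comparison with other bounds

Marion's bound [14] contains a term $m\sqrt{K_\Theta}\,n^{-1/4}$ for $m$ controls with Lipschitz constant $K_\Theta$. It grows with the number of parameters and does not improve with depth. Theorem 5.6 involves no parameter count, improves with depth, and is attained. Whenever $K<\infty$, the rates (3) are polynomially faster than the rate $n^{-2s/(2s+d)}$ obtained by treating the flow as a general smooth map.

Verma and Kumar [20] state a bound of order $n^{-1/2}$ in terms of $d$ and a bound on the solution. Their argument covers the paths $t\mapsto z(t)$, whereas generalization concerns the maps $x\mapsto h_f(x)$. By Theorem 5.6(2) with $s=1$, no such bound holds for general Lipschitz dynamics when $d\ge4$. Theorem 5.6 does confirm their qualitative conclusion that faster variation in time enlarges the gap.

**Remark 5.9 (Networks).** Take $s=1$ and cut fields off outside $D$. Networks with a fixed number of layers, bounded spectral norms and bounded bias norms satisfy Assumption 1 at any width. By the chain rule, $K$ is at most a constant times the variation of the weights if the activation is $\tanh$, or if it is ReLU and only the output layer moves.

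The gap in Theorem 5.6(2) is attained by ReLU fields in which only the output layer moves. Indeed, linear interpolation on a fine regular triangulation is bounded on $W^{1,\infty}$, fixes constants and converges uniformly, so it can be applied to the fields of Appendix A.7. On $D$ the interpolants are ReLU networks [2]. Here the constraints are on the field, and a subclass defined by norms of the weights may be smaller.

**Remark 5.10 (Both assumptions are needed).** Without Assumption 3, the bound (1) is attained by time-independent fields. It is also attained if Assumption 2 is replaced by $s$ bounded derivatives jointly in $(t,z)$. Both examples are in Appendix A.7.

## 6 ILLUSTRATIONS

For weight-tied residual networks with Lipschitz blocks and $d\ge4$, the gap has order
$$n^{-1/(d-1)}+(nL)^{-1/d}.$$
Depth multiplies the effective sample size by $L$ until $L\asymp n^{1/(d-1)}$. With unrestricted layers, the gap has order $n^{-1/d}$ at every depth.

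For neural ODEs in dimension four, the minimax risk is of order $n^{-\alpha}$ with the following exponents $\alpha$.

| | Arbitrary | Bounded variation | Time-independent |
|---|---|---|---|
| $s=1$ | $1/3$ | $2/5$ | $2/5$ |
| $s=2$ | $1/2$ | $5/9$ | $4/7$ |
| $s=4$ | $2/3$ | $9/13$ | $5/7$ |

## 7 CONCLUSION

For nondegenerate nonlinear dynamics, the variation of the field in time changes the optimal exponent of learning, and slowly varying layers make depth a statistical advantage. We have not treated $d\le2$ or fractional $s$, nor removed the borderline logarithms. For $2s\ge d$, the entropy at finite depth and the transition as $K\downarrow0$ remain open. Our constants are exponential in $B$.

## Appendix

**Organization of the Appendix.** Sections A.1–A.3 prove the first three lemmas. Sections A.4–A.6 prove the upper bounds on entropy, and A.7 proves the lower bounds. Section A.8 deduces the statistical results.

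## A Proofs

Fix a real Schwartz function $\phi$ whose Fourier transform is supported in the unit ball and equals one near zero. Put $\phi_\lambda=\lambda^d\phi(\lambda\,\cdot)$. For $0\le j\le s$, Taylor's formula and differentiation of the kernel give
$$\|\nabla^j(g-g*\phi_\lambda)\|_\infty\lesssim\lambda^{j-s}\|\nabla^sg\|_\infty,\qquad\|\nabla^{s+j}(g*\phi_\lambda)\|_\infty\lesssim\lambda^j\|\nabla^sg\|_\infty.\tag{4}$$

### A.1 Proof of Lemma 5.1

Let $\mu$ be the image under $f$ of Lebesgue measure on $[0,1]\times D$. It has mass $|D|$. The field $f+b$ violates Assumption 3 exactly when $\mu(\bar B(-b,r))>\Gamma r^d$ for some $r$. The claim is therefore the weak-type Hardy–Littlewood maximal inequality for $\mu$. ∎

### A.2 Proof of Lemma 5.2

Drop the subscript $f$ and put $v(t,x)=f(t,Z(t,x))$. Then $v$ is $C$-Lipschitz in $x$, and
$$|v(t,x)-v(t',x)|\le B^2|u(t)-u(t')|.$$

*One trajectory.* Fix $x$. By symmetry, at the price of a factor of two we may restrict the integral defining $E$ to $|v(t')|\ge|v(t)|$.

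Fix $t$ with $w=|v(t)|>0$, and cut the clock axis into intervals of length $w/(2B^2)$. The preimage of each under $u$ is a time interval on which $v$ varies by at most $w/2$. If it contains a time with speed at least $w$, then $v\cdot e\ge w/2$ throughout it, for some unit vector $e$. For $t'<t''$ in this interval,
$$(Z(t'')-Z(t'))\cdot e\ge\tfrac w2\,(\underline{t''}-\underline{t'}).$$
So during this interval the trajectory spends time at most $4r/w+1/L$ within distance $r$ of $Z(t)$.

The suprema of $e^{-|u(t)-\cdot|}$ over the clock intervals sum to $O(1/w)$. Since $w\le B$, we obtain
$$E(x,r)\lesssim\int_0^1\min\{1,\sigma/|v(t,x)|^2\}\,dt,\qquad\sigma=r+1/L.\tag{5}$$

*Slow points.* Let $w\in[\theta,1]$ be dyadic. Let $N_t$ count the dyadic cubes of side $w$ in $\Omega$ that contain a point with $|v(t,x)|\le w$. On these cubes $|v|\le Cw$. Since $Z(t,\cdot)$ is bi-Lipschitz,
$$N_tw^d\lesssim|\{z\in D:|f(t,z)|\le Cw\}|.$$
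Assumption 3 gives $\int_0^1N_t\,dt\lesssim1$, and hence $(dt\otimes Q)\{|v|\le w\}\lesssim w^d$. By rounding, this holds for every $w\ge\theta$.

We may assume $\sigma\le1$. Decomposing (5) over $w=2^j\sqrt\sigma\le2B$, $j\ge0$, gives
$$\int E(x,r)\,dQ\lesssim\sigma^{d/2}+\sigma\sum_ww^{d-2}\lesssim\sigma,$$
because $d\ge3$. ∎

### A.3 Proof of Lemma 5.3

Put $\Lambda=2^JR$, and let $\chi$ be a smooth compactly supported function equal to one on $D$. Replace $G(u)$ by $\tilde G(u)=(\chi G(u))*\phi_\Lambda$. By (4), this changes $TG$ by at most $C2^{-Js}$ uniformly.

Let $\mathcal H$ be the space of real functions with spectrum in $\{|\xi|\le\Lambda\}$ and squared norm $\int(1+|\xi|/R)^{2s}|\hat g|^2d\xi$. By Plancherel's theorem, $\tilde G$ is $C$-bounded and $C$-Lipschitz in $\mathcal H$. Extend it linearly to zero on $[-1,0]$ and $[\kappa,\kappa+1]$, and by zero elsewhere. Its squared norm in $H^1(\mathbb R;\mathcal H)$ is $O(\kappa)$.

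The reproducing kernel of $H^1(\mathbb R;\mathcal H)$ is a constant times
$$e^{-|u-u'|}\int_{|\xi|\le\Lambda}(1+|\xi|/R)^{-2s}e^{i\xi\cdot(z-z')}\,d\xi.$$
As an operator on this space, $T$ therefore satisfies
$$\|T\|_{HS}^2=C\iint\int_{|\xi|\le\Lambda}(1+|\xi|/R)^{-2s}S_{\tau,x}(\xi)\,d\xi\,d\nu(\tau)\,dQ(x),$$
where
$$S_{\tau,x}(\xi)=\iint A(\tau,t,x)A(\tau,t',x)\,e^{-|u_0(t)-u_0(t')|}\,e^{i\xi\cdot(Z_0(t,x)-Z_0(t',x))}\,dt\,dt'.$$
This is nonnegative because $e^{-|u-u'|}$ is positive definite. For $1\le\lambda\le\Lambda$, integration against a Gaussian gives
$$\int_{|\xi|\le\lambda}S_{\tau,x}\,d\xi\le e\int e^{-|\xi|^2/\lambda^2}S_{\tau,x}\,d\xi\lesssim\lambda^d\sum_{k\ge1}e^{-(k-1)^2/4}E_{f_0}(x,k/\lambda).$$
Since $1/\lambda\ge\theta^2$, Lemma 5.2 bounds the $Q$-average by $C(\lambda^{d-1}+\lambda^d/L)$. Sum over the shells with outer radii $\lambda=2^jR$, and apply Lemma 3.2(3). ∎

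### A.4 Proof of Lemma 5.4 in regime (a)

By (1), we may assume $K<\infty$ and need only prove the second term of the minimum. Let
$$\nu=e^{-16Bt}dt+(8Be^{8B})^{-2}\delta_1,$$
where $\delta_1$ is the unit mass at $1$, and let $\|\cdot\|_*$ be the norm of $L^2(\nu\otimes Q)$. The state $Z_f$ is the fixed point of
$$\Pi_fU(t,x)=x+\int_0^{\underline t}f(\tau,U(\tau,x))\,d\tau.$$

With $a(t)=e^{-8Bt}\|U(t)-U'(t)\|_{L^2(Q)}$, we have
$$e^{-8Bt}\|\Pi_fU(t)-\Pi_fU'(t)\|_{L^2(Q)}\le B\int_0^te^{-8B(t-\tau)}a(\tau)\,d\tau.$$
By the inequalities of Young and Cauchy–Schwarz, each of the two parts of $\nu$ contributes at most $\|a\|_2^2/64$ to $\|\Pi_fU-\Pi_fU'\|_*^2$. So $\Pi_f$ is a contraction with constant $\sqrt2/8<3/16$.

Suppose $Z_f$ has diameter at most $\delta$ on a cell. First resolve the clocks in $L^1$ to accuracy $c\delta$, at cost $O(\kappa/\delta)$. In each new cell choose a member $f_0$, with state $Z_0$ and clock $u_0$. By (2), every $f$ in this cell satisfies
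$$\Big|\Pi_fZ_0(\tau,x)-x-\int_0^1\mathbf 1\{t\le\underline\tau\}\,G_f(u_0(t))(Z_0(t,x))\,dt\Big|\le c\delta.$$

Apply Lemma 5.3 to each coordinate of $G_f/B$, with $R=1$ and with $2^{-Js}$ comparable to a small multiple of $\delta$. This resolves $\Pi_fZ_0$ to accuracy $\delta/8$ at cost
$$C\kappa\big(\delta^{-(d-1)/s}+\delta^{-d/s}/L\big),\tag{6}$$
with an extra logarithm if $2s=d-1$. This cost dominates that of the clocks.

Since $\|Z_f-\Pi_fZ_0\|_*\le3\delta/16$, the diameter of $Z_f$ on each final cell is at most $2\cdot\frac3{16}\delta+\frac18\delta=\frac12\delta$.

Start with the whole class, which has bounded diameter, and repeat until $\delta\le c\epsilon$. The hypothesis $\epsilon\ge C\theta^{2s}$ ensures $2^J\le\theta^{-2}$ at every stage. The costs (6) sum geometrically, and $\|h_f-h_{f'}\|_{L^2(Q)}\lesssim\|Z_f-Z_{f'}\|_*$. ∎

### A.5 Proof of Lemma 5.4 in regime (b)

Here $s\ge2$. For $R\ge1$ put $\eta=\sqrt{\kappa/R}$. It suffices to resolve $h_f$ in $L^2(\Omega)$ to accuracy $C\eta R^{-s}$ at cost $O(R^d)$. If $R\le\kappa$ this follows from (1), so let $R>\kappa$. Note that $\eta\ge R^{-1/2}$.

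*Step 1: reduction to line integrals.* Put $F(t,\cdot)=f(t,\cdot)*\phi_R$. Then $\|F(t,\cdot)\|_s\lesssim1$, and Gronwall's inequality gives $|Z_F-Z_f|\lesssim R^{-s}$.

Let $\Phi_t$ be the flow of $F$ from time $t$ to time $1$, and put $M(t,y)=\nabla\Phi_t(y)$. Since $s\ge2$, this matrix is bounded and $C$-Lipschitz in $(t,y)$. Differentiating $\Phi_t(Z_f(t,x))$ in $t$ gives
$$R^s(h_f-h_F)=\int_0^1M(t,Z_f)\,R^s(f-F)(t,Z_f)\,dt.\tag{7}$$
Differentiating the equation for $Z_F$ a total of $s$ times in $x$, and using variation of constants, gives
$$\partial_{i_1}\cdots\partial_{i_s}h_F=\int_0^1M(t,Z_F)\Big(\nabla^sF(t,Z_F)[\partial_{i_1}Z_F,\dots,\partial_{i_s}Z_F]+\mathcal N\Big)dt.\tag{8}$$
Here $\mathcal N$ is a polynomial in $\nabla^jF(t,Z_F)$ and $\nabla^jZ_F$ with $1\le j\le s-1$. Its contribution is therefore bounded in $W^{1,\infty}(\Omega)$. By (4), replacing $\nabla^sF(t,Z_F)$ with $\nabla^sF(t,Z_f)$ causes an error $O(R^{1-s})$, which is $O(1/R)$.

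Up to this error and a term bounded in $W^{1,\infty}(\Omega)$, each coordinate of (7) and (8) is a sum of boundedly many integrals
$$\int_0^1A_f(t,x)\,\big(\mathcal Lf(t,\cdot)\big)(Z_f(t,x))\,dt.\tag{9}$$
The coefficient $A_f$ is bounded in $W^{1,\infty}([0,1]\times\Omega)$. The linear operator $\mathcal L$ does not depend on $f$: it sends $g$ to an entry of $R^s(g-g*\phi_R)$ or of $\nabla^s(g*\phi_R)$. By (4), $\|\mathcal Lg\|_{s,R}\lesssim\|g\|_s$.

*Step 2: fixing the nonlinear ingredients.* Using Lemma 3.2, resolve:

- the terms bounded in $W^{1,\infty}(\Omega)$, and all derivatives of $h_F$ of order less than $s$, uniformly to accuracy $1/R$, at cost $O(R^d)$;
- the coefficients $A_f$, uniformly to accuracy $R^{-1/2}$, at cost $O(R^{(d+1)/2})$;
- the clock, in $L^1$ to accuracy $R^{-1/2}$, at cost $O(\kappa R^{1/2})$.

We also resolve $Z_f$ uniformly to accuracy $C\delta$, where $\delta=R^{-3/2}$. Put $p=\lceil\log_2(2/\delta)\rceil$. The increment of $Z_f$ over a dyadic time interval of length $2^{-j}$ has norm $O(2^{-j})$ in $W^{2,\infty}(\Omega)$. Resolve each such increment with $0\le j\le p$ to accuracy $\delta/p$. This suffices, because $Z_f(t,x)-x$ is within $C\delta$ of a sum of at most $p+1$ increments. Since $d\ge3$, the cost is at most
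$$C\sum_j2^j(2^{-j}p/\delta)^{d/2}\lesssim p^{d/2}R^{3d/4}.$$
All four costs are $O(R^d)$.

*Step 3: the linear estimate.* Choose a member $f_0$ of each cell. The function $\mathcal Lf(t,\cdot)$ is bounded and $CR$-Lipschitz. So by (2), the integral (9) is within $CR^{-1/2}$ of
$$\int_0^1A_{f_0}(t,x)\,\big(\mathcal LG_f(u_0(t))\big)(Z_0(t,x))\,dt.$$
Apply Lemma 5.3 with $\theta=0$ and with $J$ so large that $2^{-Js}\le\eta$. Since $2s>d-1$, the sum in that lemma is $O(R^{d-1})$. Accuracy $C\eta$ therefore costs $O(\kappa R^{d-1}/\eta^2)=O(R^d)$.

On each resulting cell, $h_f-h_F$ has diameter $O(\eta R^{-s})$ in $L^2(\Omega)$, and $h_F$ has diameter $O(\eta)$ in $H^s(\Omega)$. By Lemma 3.2(1), a last refinement of cost $O(R^d)$ resolves $h_F$ in $L^2(\Omega)$ to accuracy $\eta R^{-s}$. ∎

### A.6 Proof of Lemma 5.4 in regime (c)

We work in the uniform norm. Put $p=\max\{(d-1)/s,\ d/(s+1)\}$. When $s=d-1$, the bounds $O(\epsilon^{-p})$ below carry a factor $\log^2(e/\epsilon)$.

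*Step 1: primitives.* We claim that if $g$ ranges over a bounded subset of $W^{s,\infty}([-2,2]^d)$, then $V(t,y)=\int_0^tg(\tau,y)\,d\tau$ costs $O(\epsilon^{-p})$.

Approximate $g$ by Taylor polynomials of degree $s-1$ on $2^{jd}$ congruent cubes, and take differences between consecutive levels. This gives $g=\sum_{j\ge0}g_j$, where $g_j$ is piecewise polynomial and $\|g_j\|_\infty\lesssim2^{-js}$. Let $V_j$ be the primitive of $g_j$.

On each of the $2^{j(d-1)}$ columns parallel to the $t$-axis, $V_j$ is a polynomial in the rescaled variable $y$. Its coefficients vanish at $t=0$ and are $C2^{-js}$-Lipschitz in $t$. By Lemma 3.2(1), accuracy $\delta$ for $V_j$ costs at most
$$C2^{j(d-1-s)}/\delta.\tag{10}$$
Also, $V_j$ lies in a linear space of dimension $O(2^{jd})$. Using (10) at accuracy $2^{-j(s+1)}$ and then a volume bound, accuracy $\delta$ also costs at most
$$C2^{jd}\log\big(e+2^{-j(s+1)}/\delta\big).\tag{11}$$

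Discard the levels with $2^{-js}<\epsilon$, and resolve the others to accuracies $\delta_j$ with sum $O(\epsilon)$, chosen as follows.

- If $s<d-1$, take $2^{-Js}\asymp\epsilon$ and $\delta_j=\epsilon2^{-|J-j|/2}$. The costs (10) sum to $O(2^{J(d-1)})$.
- If $s=d-1$, take $\delta_j=\epsilon/\log(e/\epsilon)$. The costs (10) sum to $O(\epsilon^{-1}\log^2(e/\epsilon))$.
- If $s>d-1$, take $2^{-J(s+1)}\asymp\epsilon$ and $\delta_j=\epsilon2^{-|J-j|/2}$. Use (11) for $j\le J$ and (10) for $j>J$. The sum is $O(2^{Jd})$.

This proves the claim.

*Step 2: a flow box.* Consider time-independent fields with $\frac12\le|f(0)|\le3$ and $\|\nabla^jf\|_\infty\le B^s$ for $1\le j\le s$. We claim that their predictors cost $O(\epsilon^{-p})$ on a ball $B(0,c_1)$.

At bounded cost, fix a coordinate $i$ with $|f(0)\cdot e_i|\ge1/(2\sqrt d)$. Let $\Psi_f(t,y)$ be the solution at time $t$ that starts at the point $y$ of the hyperplane $\{z_i=0\}$. Its derivatives in $y$ up to order $s$ are bounded on $[-2,2]^d$, and $\partial_t\Psi_f=f\circ\Psi_f$. By induction on the order, $\Psi_f$ and $f\circ\Psi_f$ are bounded in $W^{s,\infty}([-2,2]^d)$. Step 1 therefore resolves $\Psi_f$ at cost $O(\epsilon^{-p})$.

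On a fixed neighborhood of zero, $f$ is bounded and $f\cdot e_i$ is bounded away from zero. So for small $c_1$, every $x\in B(0,c_1)$ equals $\Psi_f(t,y)$ with $|t|,|y|\le1$. For any two of our fields,
$$h_f(\Psi_f(t,y))=\Psi_f(t+1,y),\qquad h_{f'}(\Psi_{f'}(t,y))=\Psi_{f'}(t+1,y).$$
Since $h_{f'}$ is $C$-Lipschitz, $|h_f(x)-h_{f'}(x)|\lesssim\|\Psi_f-\Psi_{f'}\|_\infty$. The claim follows.

*Step 3: equilibria.* Let $f\in\mathcal F_{0,\infty}$. For each dyadic $r\in[\epsilon,B]$, divide $\Omega$ into congruent cubes with side comparable to a small multiple of $r$. Mark those that meet $\{r\le|f|<2r\}$. On marked cubes $r/2\le|f|\le3r$, so Assumption 3 allows only $O(1)$ of them for each $r$. Naming all marked cubes costs $O(\log^2(e/\epsilon))$.

For a marked cube with center $x_0$, the field $\tilde f(y)=f(x_0+ry)/r$ satisfies the hypotheses of Step 2, and $h_f(x_0+ry)=x_0+rh_{\tilde f}(y)$. Accuracy $\epsilon$ on this cube therefore costs $O((r/\epsilon)^p)$. The sum over all marked cubes is $O(\epsilon^{-p})$. Outside them $|f(x)|\le2\epsilon$, so $|h_f(x)-x|\lesssim\epsilon$ by Gronwall's inequality. ∎

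### A.7 Proof of Lemma 5.5

The three families below have speed at least $1/20$ everywhere, so they satisfy Assumption 3. Fix $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]$. Let $a>0$ be a sufficiently small constant, and let $N\ge2$ be an integer.

**Family I: any $s$, $K$ and $L$.** Put
$$k=\lfloor\min(\kappa,N,L/2)\rfloor,\qquad M=\max(1,\lceil N/L\rceil),$$
so that
$$m:=kMN^{d-1}\asymp N^d\min\{1,\kappa(1/N+1/L)\}.\tag{12}$$
For $0\le i<k$ and $0\le j<M$, define
$$p_i(y_1)=\zeta(ky_1-i),\qquad q_j(y_1)=\sum_{l\in\mathbb Z}\zeta\big(M(Ly_1-l)-j\big),$$
except that $p_0\equiv1$ if $k=1$, and $q_0\equiv1$ if $M=1$. The $m$ functions
$$b_\iota(y)=aN^{-s}p_i(y_1)q_j(y_1)\prod_{r=2}^d\zeta(Ny_r-i_r),\qquad 0\le i_r<N,$$
have disjoint supports. The function $q_j$ has period $1/L$, and $p_i$ equals one on an interval of length at least $1/(2k)\ge1/L$. Hence
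$$\int_\Omega b_\iota\asymp N^{-s}/m,\qquad\int_\Omega b_\iota^2\asymp N^{-2s}/m.\tag{13}$$

For $\omega\in\{0,1\}^m$, put $g_\omega=\sum_\iota\omega_\iota b_\iota$ and
$$f_\omega(t,z)=\big(1+g_\omega(z-\underline t\,e_1)\big)e_1.$$
Since $k\le N$, and $ML\le2N$ when $M>1$, we have $\|g_\omega\|_s\le Ca$. By periodicity, time enters only through $p_i(z_1-\underline t)$. The variation is therefore zero if $k=1$, and at most $Cak\le2CaK$ if $k\ge2$. Thus $f_\omega\in\mathcal F_{K,L}$.

The point $y=Z-\underline t\,e_1$ moves under the time-independent field $g_\omega e_1$. As $g_\omega$ is nonnegative and $Ca$-Lipschitz, its value stays within a factor of two of $g_\omega(x)$ along the motion. For finite $L$ this includes the segments between iterates. So $y$ either is stationary or remains in one set $\{b_\iota>0\}$. Consequently
$$h_{f_\omega}(x)=x+e_1+\sum_\iota\omega_\iota\psi_\iota(x)e_1,\qquad\tfrac12b_\iota\le\psi_\iota\le2b_\iota,\tag{14}$$
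where $\psi_\iota$ does not depend on $\omega$. By (13) and Lemma 3.2(4), there are $e^{cm}$ predictors at mutual distances of order $N^{-s}$.

For Remark 5.10, take $k=N$ and $M=1$ instead, so that $m=N^d$. The time-independent fields $g_\omega e_1$ give the first example. The fields $f_\omega$ with $L=\infty$ give the second.

**Family II: $K=0$ and $L=\infty$.** For $\omega\in\{0,1\}^{N^d}$, put
$$\psi_\omega(z)=aN^{-s-1}\sum_{i\in\{0,\dots,N-1\}^d}\omega_i\prod_{r=1}^d\zeta(Nz_r-i_r),\qquad f_\omega=\frac{e_1}{1+\partial_1\psi_\omega}.$$
Since $\|\partial_1\psi_\omega\|_s\le Ca$, we have $f_\omega\in\mathcal F_{0,\infty}$.

The quantity $z_1+\psi_\omega(z)$ is increasing in $z_1$, equals $z_1$ for $z_1\notin(0,1)$, and grows at unit rate along trajectories. For $x\in\Omega$ it is at least one at time one. Therefore
$$h_{f_\omega}(x)=x+e_1+\psi_\omega(x)e_1.$$
Lemma 3.2(4) gives $e^{cN^d}$ predictors at mutual distances of order $N^{-s-1}$.

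**Family III: $s\ge2$, $1\le K<\infty$ and $L=\infty$.** Let $k=\lfloor K\rfloor$ and $N\ge C_0k$, with $C_0$ large.

There are $e^{cN^d}$ real 1-periodic trigonometric polynomials $p$, of degree at most $N$ in each variable, with $|p|\le1$ and mutual $L^2$ distances at least $\frac12$. To construct them, use Lemma 3.2(4) to choose $\pm1$-valued step functions on a grid of side $1/N'$, where $N'=\lfloor c'N\rfloor$, at mutual distances at least $1/\sqrt2$. Translation by $y$ changes each of them by at most $4\min(1,N'|y|_1)$ in squared $L^2$ norm. For small $c'$, their Fejér means of degree $N$ are therefore within $0.1$ of them.

Put $q(z)=\cos(6\pi Nz_1)p(z)$. Its frequencies $\xi\in\mathbb Z^d$ satisfy $2N\le|\xi_1|\le4N$ and $|\xi_2|\le N$. Moreover $\|q-q'\|_2^2=\frac12\|p-p'\|_2^2$, and $\|q\|_s\lesssim N^s$ by Bernstein's inequality.

Let $\chi$ be smooth and 1-periodic, equal to one on $[-\frac1{12},\frac1{12}]$, and supported in $(-\frac14,\frac14)$ modulo one. Define
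$$\gamma(t)=\frac1{100k}(\cos2\pi kt-1,\ \sin2\pi kt,\ 0,\dots,0),\qquad f_p(t,z)=\dot\gamma(t)+aN^{-s}\chi(kt)q(z)e_1.$$
We have $|\dot\gamma|=\pi/50>1/20$, and the variation of $f_p$ is at most $(0.4+Ca)k$. Hence $f_p\in\mathcal F_{K,\infty}$.

The trajectory stays within $CaN^{-s}$ of $x+\gamma(t)$, and $\gamma(1)=0$. Thus
$$h_{f_p}(x)=x+aN^{-s}\,Sq(x)\,e_1+O(a^2N^{1-2s}),\qquad Sq(x)=\int_0^1\chi(kt)\,q(x+\gamma(t))\,dt.$$
The operator $S$ is a Fourier multiplier. At the frequencies of $q$, its modulus is
$$\Big|\int_{-1/4}^{1/4}\chi(\tau)e^{i\lambda\cos(2\pi\tau-\vartheta)}d\tau\Big|,\qquad|\lambda|\asymp N/k,\quad|\vartheta|\le\arctan\tfrac12<\tfrac\pi6.$$
The phase has exactly one critical point in this interval. It is nondegenerate, and $\chi=1$ there. By stationary phase [19, Chapter VIII], the modulus is of order $\sqrt{k/N}$, uniformly in $\vartheta$, once $C_0$ is large.

Parseval's identity gives $\|Sq-Sq'\|_2\asymp\sqrt{k/N}$. Since $s\ge2$, the error term is negligible for small $a$. We obtain $e^{cN^d}$ predictors at mutual distances of order $\sqrt K\,N^{-s-1/2}$.

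**Choice of family.** In regime (a), use Family I with $N\asymp\epsilon^{-1/s}$. In regime (c), use that family or Family II with $N\asymp\epsilon^{-1/(s+1)}$, whichever is larger.

In regime (b), let $c$ be a small constant. If $K\ge c\epsilon^{-1/s}$, Family I with $N\asymp\epsilon^{-1/s}$ has $m\asymp\epsilon^{-d/s}$. Otherwise $N=\lceil(K/\epsilon^2)^{1/(2s+1)}\rceil$ is at least $C_0K$, and Family III applies. ∎

### A.8 Proofs of Theorems 5.6 and 5.7 and Corollary 5.8

*Theorem 5.6(1).* The bound (1) and Lemma 3.3(1) give an expected gap of $O(n^{-s/d})$. For the other term, let $K<\infty$ and put
$$\tilde r=(\kappa/n)^{1/(d-1)}+(\kappa/(nL))^{1/d},\qquad\theta=n^{-1/(2(d-1))}.$$
There are $O(n)$ dyadic cubes of side at least $\theta$, and $n\theta^d\ge n^{1/4}$. By Chernoff's inequality, the empirical measure of the inputs is $\theta$-regular outside an event of probability $Cne^{-n^{1/4}/3}\lesssim1/n\le r_n^s$.

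When it is $\theta$-regular, Lemma 5.4 applies for all $\epsilon\ge\epsilon_0:=C\tilde r^s$, because $\theta^2\le\tilde r$. The loss is 1-Lipschitz, so the same entropy bound holds for the loss class. Both exponents $(d-1)/s$ and $d/s$ exceed two. Dudley's bound is therefore at most
$$C\epsilon_0+C\epsilon_0\sqrt{\frac\kappa n\Big(\epsilon_0^{-(d-1)/s}+\epsilon_0^{-d/s}/L\Big)}\lesssim\epsilon_0.$$
If $2s=d-1$, the entropy contributes an extra factor $\sqrt{\log(en)}$ and the integral an extra $\log(en)$. McDiarmid's inequality gives the stated probability bound.

*Theorem 5.6(2).* Use Family I with $N=\lceil C/r_n\rceil$, so that $m\ge2n$ by (12). Set $\omega_\iota=1$ exactly when $\{b_\iota>0\}$ contains no sample input. This selects at least $m/2$ indices. By (14) the training error is zero, and by (13) the risk is at least $cN^{-s}\asymp r_n^s$.

*Theorem 5.7.* The function $H_*$ is decreasing and satisfies $H_*(\epsilon/2)\lesssim H_*(\epsilon)$. So Lemmas 5.4 and 5.5 give the entropy.

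For the upper bound on the risk, apply Lemma 3.3(3) to an $\epsilon_n$-net. For the lower bound, take the packing of Lemma 5.5 at scale $c'\epsilon_n$. The logarithm of its size is at least $cH_*(\epsilon_n)=cn\epsilon_n^2$, and its diameter is at most $Cc'\epsilon_n$. Lemma 3.3(2) applies when $c'$ is small. Solving $H_*(\epsilon)=n\epsilon^2$ gives (3).

*Corollary 5.8.* For each admissible integer triple $(s,K,\Gamma)$, take an $\epsilon_n$-net of the corresponding class. Give its members the weight $\Delta=\log(\text{size of the net})+s+K+\Gamma$, so that $\sum e^{-\Delta}\le1$. All predictors are bounded by $\sqrt d+B$, so Lemma 3.3(3) applies to the union of the nets. By Lemma 5.1, for almost every $b$ in the unit ball the field $f+b$ belongs to one of these classes, with $K=0$ if $f$ is time-independent. ∎
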